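# The Exact Worth of Small Auxiliary Studies in High-Dimensional Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Zhang, Cai and Li determined the minimax rate of transfer learning with $\ell_q$-sparse contrasts, $q\in[0,1]$, when the average auxiliary study is larger than the target study. This paper treats many small auxiliary studies. In the Gaussian linear model with standard normal design, $n$ auxiliary observations whose contrast has $\ell_q$-norm at most $h$ are shown to be worth
$$n\,(1+qT/2)^{-2/q},\qquad T=h^q\{2\log(p/n)/n\}^{1-q/2},$$
target observations. For $q=0$ the value is $ne^{-T}$, with $h$ in place of $h^q$. Precisely, let $N_{\rm eff}$ be the target sample size plus these values. Under growth conditions, the minimax squared error for an $s$-sparse target is $(2+o(1))s\log(p/s)/N_{\rm eff}$, provided that an explicit bias term is negligible and, if $q=0$, that $T$ is bounded.

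When the studies have a common size $m\le n_0$, $T$ is bounded and $h$ is not too small, the bias term is determined up to logarithmic factors. It exceeds the known one by the factor $(n_0/m)^{(1-q)/2}$, until it reaches the target-only rate. This lower bound also holds for logistic regression. For a linear-model coefficient shared by all studies, a confidence set with finite-sample coverage is constructed, and the same effective sample size is shown to govern the optimal length.

**Keywords:** Effective sample size, Fisher information, minimax constant, Stam's inequality, transfer learning.

## 1 Introduction

Auxiliary data often come in many small pieces, such as individual clinics or users. Each piece has its own regression vector and may be too small to reveal how that vector differs from the target. It is then unclear how much the pieces are worth together.

Li et al. (2024) consider a target study of size $n_0$ with an $s$-sparse parameter $\beta\in\mathbb R^p$. There are also $K$ auxiliary studies, of sizes $n_k$, with parameters $\beta+\delta^{(k)}$, where $\|\delta^{(k)}\|_q\le h$. Let $N=\sum_{k=0}^Kn_k$. For generalized linear models (GLMs) they obtain the minimax rate
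$$\frac{s\log p}{N}+T_{n_0,q}\wedge h^2,\qquad T_{n_0,q}=R\Big(\frac{\log p}{n_0}\Big)^{1-q/2},\tag{1}$$
where $R=h^q$ for $q>0$ and $R=h$ for $q=0$. Their upper bound assumes $Kn_0\le cN$. In (1), every auxiliary observation counts as much as a target observation, and the division into studies plays no role.

Our aim is to find how far (1) extends without that assumption. Both terms change, and the first can be computed with its exact constant.

### 1.1 Related work

Rates for sparse transfer learning are also given by Bastani (2021), Li et al. (2022) and Tian and Feng (2023). He et al. (2024) allow covariate shift when each auxiliary study has size $\gg s\log p$. Xu and Bastani (2021), Huang et al. (2023) and Li and Li (2026) treat exactly sparse heterogeneity in multi-task regression. The first two view a sparse contrast as coordinatewise contamination, an idea we use for the bias term. Chakraborty and Maity (2026) study adaptation to unknown discrepancies, and Meng and Li (2026) study honest intervals under coordinatewise discrepancy bounds. These results determine errors up to constant or logarithmic factors.

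For a single study, the sharp error $2s\log(p/s)/n$ is known when it tends to zero (Su and Candès, 2016; Guo et al., 2024), following the sequence-model theory of Donoho and Johnstone (1994). Verzelen (2012) showed that risks grow exponentially in $s\log(p/s)/n$ once this ratio is large, with unspecified constants in the exponent. Reeves et al. (2019) found the sharp threshold below which a binary sparse signal looks like noise. That phenomenon underlies our lower bound for $q=0$.

Several tools are borrowed. The geometric amplitudes in our least favorable prior are the power allocation of sparse superposition codes (Joseph and Barron, 2014). Our fractional-moment bound comes from channel resolvability (Hayashi, 2006). Choosing a score by minimizing Fisher information is due to Huber (1964). Moment-matching priors are used as in Cai and Low (2011). Our pivot is related to those of Anderson and Rubin (1949) and Liu et al. (2022).

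### 1.2 Our contributions

We give matching upper and lower bounds for the first term of (1), with $N$ replaced by an explicit effective sample size (Theorems 3.1 and 3.2). The constant is exact when the bias is negligible and either $q>0$ or the quantities $T$ are bounded. To our knowledge, no sharp constant was previously known for transfer learning with $\ell_q$-sparse contrasts.

We also show that, for $q<1$, the second term of (1) can be too small by a power of $p$ when the studies are small (Theorem 3.3). Thus the assumption $Kn_0\le cN$ cannot simply be deleted. Finally, we obtain matching bounds for inference on a shared coefficient (Theorem 4.1).

Theorem 3.3 covers linear and logistic regression. All other results concern the linear model with standard normal design and known noise level. This model belongs to the class of Li et al. (2024), so the lower bounds limit any result for that class. Our procedure uses $q$, $s$ and the contrast radii, and it is not claimed to run in polynomial time.

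### 1.3 Organization

Section 2 presents the effective sample size and the estimator. Section 3 states the results on estimation, and Section 4 those on inference. All proofs are in the Appendix.

### 1.4 Notation

Limits are taken as $p\to\infty$ with $q$ fixed, and $a\ll b$ means $a/b\to0$. The $j$-th column of $X$ is $X_j$, and $X_{-j}$ collects the others. The density of $N(0,vI)$ is $\phi_v$, and $z_\alpha$ is the upper $\alpha$-quantile of $N(0,1)$. Let $\mathrm{clip}(x,t)$ be the projection of $x$ onto $[-t,t]$, and let $\mathrm{soft}(x,t)=x-\mathrm{clip}(x,t)$. We set $0^0=0$. Estimators may be randomized. Constants $c,C$ may depend on quantities that are held fixed.

## 2 Transfer learning via minimax scores

### 2.1 Model setup

We observe
$$y^{(k)}=X^{(k)}(\beta+\delta^{(k)})+\epsilon^{(k)}\in\mathbb R^{n_k},\qquad k=0,\dots,K,\tag{2}$$
where $\delta^{(0)}=0$. All entries of the designs and errors are independent $N(0,1)$ variables. The radius may vary with the study. Put $R_k=h_k^q$ if $q>0$, and $R_k=h_k\in\{0,1,\dots\}$ if $q=0$. The parameter space is
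$$\Theta=\Big\{(\beta,\delta^{(1)},\dots,\delta^{(K)}):\ \|\beta\|_0\le s,\ \ \sum_j|\delta_j^{(k)}|^q\le R_k\text{ for all }k\Big\}.$$
Define
$$u_k=\frac{2\log(p/n_k)}{n_k},\qquad T_k=R_ku_k^{1-q/2},\qquad V_q(T)=\begin{cases}(1+qT/2)^{2/q},&q>0,\\ e^T,&q=0.\end{cases}$$
The effective sample size is $N_{\rm eff}=N_1$, where
$$N_\gamma=n_0+\sum_{k=1}^K\frac{n_k}{V_q(\gamma T_k)},\qquad\gamma>0.$$

### 2.2 Rationale from an information count

The following heuristic explains $V_q$. A contrast that cannot be located acts as additional noise. In a study of size $m$, locating one coordinate takes about $\log(p/m)$ nats. A signal that raises the response variance from $v'$ to $v$ supplies $(m/2)\log(v/v')$ nats. So each coordinate can multiply the variance by $e^u$, with $u=2\log(p/m)/m$, and remain hidden.

This suggests the amplitudes
$$a_l^2=(e^u-1)e^{(l-1)u},\qquad\text{for which}\qquad 1+\sum_{l\le L}a_l^2=e^{Lu}.\tag{3}$$
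Summing a geometric series, their $\ell_q$ cost is
$$\Lambda_u(L):=\sum_{l\le L}a_l^q=\{1+O(u)\}\,u^{q/2-1}\,V_q^{-1}(e^{Lu}).\tag{4}$$
The factor in braces does not depend on $L$, and it equals one if $q=0$. Spending the whole budget therefore raises the noise variance to $V_q(T_k)$. Propositions A.1 and A.2 show that this contrast does stay hidden and that no other prior is asymptotically more harmful.

### 2.3 Estimation of the target parameter

In each study we estimate the noise vector rather than the contrast. Fix $\eta\in(0,1/12]$. Let $X$ be an $n_k\times(p-1)$ standard normal matrix, and let
$$r=X(\delta+\Delta)+e,\qquad e\sim N(0,\sigma^2I)\text{ independent of }X.$$
Let $\vartheta=(\delta,\Delta,\sigma)$ range over
$$\sum_j|\delta_j|^q\le R_k,\qquad\|\Delta\|_2\le\eta,\qquad 1\le\sigma^2\le1+2\eta^2.$$
The *minimax score* $\psi_k(X,r)\in\mathbb R^{n_k}$ is a measurable function attaining
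$$\max_{\|\psi\|_2\le2\sqrt{n_k}}\ \inf_\vartheta\ \mathbb E_\vartheta\big[2\langle e,\psi\rangle/\sigma^2-\|\psi\|_2^2\big].\tag{5}$$
The slope of the resulting estimating equation depends on the unknown contrasts. We measure it by adding a synthetic covariate with the known coefficient $\eta$.

**Algorithm 1: transfer learning via minimax scores**

*Input:* the data, $q$, $s$, $(h_k)$, $\eta$, and $\lambda_k=C_0\sqrt{\log p/\{\eta(n_0\wedge n_k)\}}$ for a large constant $C_0$.

*Step 1.* Take two disjoint target subsamples of size $n'=\lfloor\eta n_0/2\rfloor$. Compute the Lasso $\check\beta$ on the first, with penalty of order $\sqrt{\log p/n'}$. With $(X,y)$ denoting the second, set
$$\hat\beta^{\rm init}_j=\mathrm{soft}\big(\check\beta_j+X_j^\top(y-X\check\beta)/n',\ \lambda_0/2\big).$$
Cut the remaining target observations into blocks of size $n_1$, discarding fewer than $n_1$ of them. Treat the blocks as further auxiliary studies with radius zero. The sums below run over the enlarged collection.

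*Step 2.* Draw independent $g^{(k)}\sim N(0,I_{n_k})$. Put
$$r^{(k)}=y^{(k)}-X^{(k)}\hat\beta^{\rm init}+\eta g^{(k)},\qquad\psi_{kj}=\psi_k(X^{(k)}_{-j},r^{(k)}),$$
$$A_{kj}=\langle X_j^{(k)},\psi_{kj}\rangle,\qquad D_j=\eta^{-1}\sum_k\langle g^{(k)},\psi_{kj}\rangle,\qquad Q_j=\sum_k\|\psi_{kj}\|_2^2.$$

*Step 3.* With $1/0$ read as $0$, set
$$\tilde\beta_j=\hat\beta_j^{\rm init}+D_j^{-1}\sum_k\mathrm{clip}(A_{kj},5n_k\lambda_k).$$
Let $N_\circ=(1-6\eta)N_{1+\eta}$.

*Output:* $\hat\beta_j$, the projection of $\mathrm{soft}\big(\tilde\beta_j,\sqrt{2\log(p/s)/N_\circ}\big)$ onto $[\hat\beta_j^{\rm init}-\lambda_0,\ \hat\beta_j^{\rm init}+\lambda_0]$.

## 3 Theoretical guarantees for estimation

Let $\bar n=\max_{k\ge1}n_k$ and $\bar V=\max_{k\ge1}V_q(T_k)$. Fix $c_0\in(0,1)$.

**Condition 3.1 (Small auxiliary studies).** *We have $\min_{k\ge1}n_k\gg\log p$, $\bar n\le p^{1-c_0}$ and $N\le p^{1/c_0}$. In addition, $\bar V=p^{o(1)}$ and $\bar V^4\bar n\log p\ll N$.*

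**Condition 3.2 (Sparse target).** *We have $1\le s\le p^{1-c_0}$ and $s\log p\ll n_0$.*

The requirement $\bar V=p^{o(1)}$ means $h_k\ll n_k$ if $q=0$, and $T_k\le p^{o(1)}$ if $q>0$. So $T_k$ may diverge. For equal sizes and bounded $T_k$, the last part of Condition 3.1 holds when $K\gg\log p$. An auxiliary study may have far fewer than $s$ observations.

The bias is measured by
$$\Gamma=\sqrt{\frac{\log p}{n_0}}\ \sum_{k=1}^Kn_kR_k\Big(\frac{\log p}{n_0\wedge n_k}\Big)^{(1-q)/2}.$$

**Theorem 3.1 (Error of Algorithm 1).** *Assume model (2) and Conditions 3.1 and 3.2. For each $\varepsilon\in(0,1)$ there are $\eta$ and $C$ such that*
$$\sup_\Theta\ \mathbb P\Big(\|\hat\beta-\beta\|_2^2>\frac{(2+\varepsilon)s\log(p/s)+C\Gamma}{N_{1+\varepsilon}}\Big)\to0.$$

With a common radius, $\Gamma\le NT_{n_0,q}$ if $q=1$ or if all $n_k\ge n_0$. The two terms thus correspond to those of (1). The next theorem shows that the first is sharp.

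**Theorem 3.2 (Sharp minimax lower bound).** *Assume model (2) and Conditions 3.1 and 3.2. For each $\varepsilon\in(0,1)$,*
$$\inf_{\hat\beta}\sup_\Theta\ \mathbb P\Big(\|\hat\beta-\beta\|_2^2\ge\frac{(2-\varepsilon)s\log(p/s)}{N_{1-\varepsilon}}\Big)\to1.$$

Define the minimax squared error as
$$\mathcal R=\inf\Big\{x:\ \inf_{\hat\beta}\sup_\Theta\mathbb P(\|\hat\beta-\beta\|_2^2>x)\le1/5\Big\}.$$
The ratio $V_q(\gamma T)/V_q(T)$ lies between $1$ and $\gamma^{2/q}$ if $q>0$, and it equals $e^{(\gamma-1)T}$ if $q=0$. Letting $\varepsilon\downarrow0$ in the two theorems gives the main conclusion.

**Corollary 3.1 (Exact minimax error).** *Assume model (2), Conditions 3.1 and 3.2, and $\Gamma\ll s\log p$. If $q=0$, assume also that $\max_kT_k=O(1)$. Then*
$$\mathcal R=(1+o(1))\,\frac{2s\log(p/s)}{n_0+\sum_{k=1}^Kn_k/V_q(T_k)}.$$

For example, take $n_k\asymp p^{0.1}$, $s\asymp p^{0.4}$, $n_0\asymp p^{0.45}$ and $N\asymp p^{0.55}$. Then $\Gamma\le p^{0.375+o(1)}$ whenever $\bar V=p^{o(1)}$, so the bias is negligible. At $T_k=2$, an auxiliary observation is worth $1/4$ of a target observation if $q=1$, and $e^{-2}$ of one if $q=0$.

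**Remark 3.1.** Suppose $n_0\ll N$ and $\min_kT_k\to\infty$. Under its conditions, Theorem 3.2 then rules out the order $s\log p/N$. The least favorable contrasts have squared length at most $V_q(T_k)-1$, so they are bounded when $T_k$ is. For $q=0$ and divergent $T_k$, the theorems identify the discount only as $e^{-(1+o(1))T_k}$.

We turn to the bias. For a common size $m\le n_0$ and a common radius, $\Gamma=KmB$, where
$$B=T_{n_0,q}\,(n_0/m)^{(1-q)/2}.$$
For $q=0$ this is $h\log p/\sqrt{mn_0}$: the geometric mean of the two sample sizes replaces $n_0$.

**Theorem 3.3 (Lower bound for the bias).** *Let $n_k=m$ and $R_k=R$ for all $k\ge1$. Assume $1\le s\le p$, $N\le p^{1/c_0}$, $\log^2p\ll m\le n_0$ and $R(m/\log p)^{q/2}\gg\log p$. Consider model (2), or logistic regression with the same designs. There is $c>0$ such that, for large $p$,*
$$\inf_{\hat\beta}\sup_\Theta\ \mathbb P\Big(\|\hat\beta-\beta\|_2^2\ge c\min\Big\{\frac{B}{(\log p)^{3/2}},\frac s{n_0}\Big\}\Big)\ge\frac14.$$

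Combining the three theorems with the target-only Lasso gives the following.

**Corollary 3.2 (Rate for equal sizes).** *In model (2), assume Conditions 3.1 and 3.2, the assumptions of Theorem 3.3, and $T_1=O(1)$. Then $\mathcal R$ is within a factor $O(\log^{3/2}p)$ of*
$$\frac{s\log p}{N}+B\wedge\frac{s\log p}{n_0}.$$

For example, take $q=0$, $h\asymp p^{0.05}$, $m\asymp p^{0.1}$, $s\asymp p^{0.3}$, $n_0\asymp p^{0.5}$ and $N\asymp p^{0.9}$. All sample-size conditions in Theorem 3.1 of Li et al. (2024) hold except $Kn_0\le cN$. Formula (1) gives $p^{-0.45+o(1)}$, whereas $\mathcal R=p^{-0.25+o(1)}$. The lower bound uses parameters of bounded length here, so their Hessian condition also holds in the logistic case.

## 4 Inference for a shared coefficient

Let $\Theta_j$ be the part of $\Theta$ where $\delta_j^{(k)}=0$ for all $k$. This describes an effect that is common to studies which differ elsewhere. Without some such restriction, the contrasts can offset a change in $\beta_j$.

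Using the quantities of Algorithm 1, define
$$\mathcal C_j=\Big\{\hat\beta_j^{\rm init}+d:\ \Big|\sum_kA_{kj}-dD_j\Big|\le z_{\alpha/2}\sqrt{Q_j(1+d^2/\eta^2)}\Big\}.$$

**Theorem 4.1 (Coverage and optimal length).** *Assume model (2), and fix $\alpha,\varepsilon\in(0,1)$.*

*(i) If $\delta_j^{(k)}=0$ for all $k$, then $\mathbb P(\beta_j\in\mathcal C_j)\ge1-\alpha$. No sparsity is needed.*

*(ii) Assume Conditions 3.1 and 3.2, and let $\eta$ be a small enough constant. With probability tending to one uniformly over $\Theta_j$, the diameter of $\mathcal C_j$ is at most $(2+\varepsilon)z_{\alpha/2}/\sqrt{N_{1+\varepsilon}}$.*

*(iii) Under the same conditions, no confidence set with coverage $1-\alpha$ on $\Theta_j$ has diameter at most $(2-\varepsilon)z_{\alpha/2}/\sqrt{N_{1-\varepsilon}}$ with probability tending to one uniformly over $\Theta_j$.*

If $q>0$ or $\max_kT_k=O(1)$, the optimal length is therefore $(2+o(1))z_{\alpha/2}/\sqrt{N_{\rm eff}}$. No assumption on $\Gamma$ is needed.

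## Appendix: Proofs

Throughout, $o(1)$ terms are uniform over the studies. Concavity of $\log V_q$ gives $V_q(\gamma T_k)\le\bar V^2$ and $N_\gamma\ge N/\bar V^2$ for $\gamma\le2$.

### A.1 Facts about Fisher information

Let $U\in\mathbb R^m$ have finite second moment, and let $\mathcal X$ be side information. Let $\epsilon\sim N(0,I_m)$ be independent of both. Let $f_t$ be the density of $U_t=U+\sqrt t\,\epsilon$ given $\mathcal X$, and put
$$\mathsf H(t)=-\mathbb E\log f_t(U_t),\qquad J(t)=\mathbb E\|\nabla\log f_t(U_t)\|_2^2.$$
For $0<t<t'$ we use four classical facts.

- **(F1)** De Bruijn's identity: $\mathsf H(t')-\mathsf H(t)=\frac12\int_t^{t'}J(x)\,dx$.
- **(F2)** Stam's inequality: $1/J(t')\ge1/J(t)+(t'-t)/m$.
- **(F3)** Tweedie's formula: $J(1)=\mathbb E\|\mathbb E[\epsilon\mid\mathcal X,U_1]\|_2^2$.
- **(F4)** If $\Pi$ is an $\mathcal X$-measurable orthogonal projection of rank $d$, then $J(t)\ge d^2/\mathbb E\|\Pi U_t\|_2^2$.

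For (F1) and (F2) see Stam (1959) and Blachman (1965). The conditional forms follow by averaging, with Jensen's inequality for (F2). Fact (F4) follows from $\mathbb E\langle\nabla\log f_t(U_t),\Pi U_t\rangle=-d$ and the Cauchy–Schwarz inequality.

### A.2 A least favorable contrast

**Proposition A.1.** *Assume Condition 3.1. Fix $\gamma\in(0,1)$ and a set $\mathcal J$ of $\lfloor p/2\rfloor$ coordinates. For large $p$, each study has a finitely supported prior on admissible contrasts with support in $\mathcal J$ such that the Fisher information $J_k$ of $X^{(k)}\delta^{(k)}+\epsilon^{(k)}$ given $X^{(k)}$ satisfies*
$$n_k/\bar V\le J_k\le(1+o(1))\,n_k/V_q(\gamma T_k).$$

*Proof.* **Step 1: the prior.** Write $m=n_k$ and $u=\gamma u_k$, so that $u\to0$. Let $L$ be the largest integer with $\Lambda_u(L)\le R_k$, and put $v=e^{Lu}$. Applying (4) at $L$ and at $L+1$ gives, for large $p$,
$$e^{-u}V_q(\gamma T_k)\le v\le V_q(T_k).\tag{6}$$
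Since $\log v=o(\log p)$, we have $L=o(m)$. Hence $\mathcal J$ contains $L$ disjoint blocks of size $M=\lceil p/m\rceil$. In block $l$, give $\delta$ the single nonzero entry $a_l$ from (3), at an independent uniform position. The lower bound on $J_k$ follows from (F4) with $\Pi=I$.

**Step 2: the contrast is nearly Gaussian noise.** Fix $t\in(\gamma,1)$ and let $\xi=X\delta+\sqrt t\,\epsilon$. For $A\subseteq\{1,\dots,L\}$, let $\delta_A$ be the part of $\delta$ in the blocks $A$, and put
$$v_A=t+\sum_{l\notin A}a_l^2\ \ge\ t-1+e^{(L-|A|)u}.$$
The derivative of $x\mapsto\log(t-1+e^x)$ is at most $1/t$ on $[0,\infty)$. Therefore
$$\frac m2\log\frac{v_\emptyset}{v_A}\le\frac{m|A|u}{2t}\le\frac\gamma t|A|\log M.\tag{7}$$

Let $\mathrm{KL}=\mathbb E\log\{f_t(\xi)/\phi_{v_\emptyset}(\xi)\}$, where $f_t(\xi)=M^{-L}\sum_{\delta'}\phi_t(\xi-X\delta')$. Condition on $\delta$, $\epsilon$ and the columns in the support of $\delta$. If $\delta'$ agrees with $\delta$ on exactly the blocks $A$, its summand has conditional mean $\phi_{v_A}(\xi-X\delta_A)$. There are at most $M^{L-|A|}$ such $\delta'$.

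Put $Z_A=\phi_{v_A}(\xi-X\delta_A)/\phi_{v_\emptyset}(\xi)$. For $\rho\in(0,1)$, Jensen's inequality and subadditivity of $x^\rho$ give
$$\mathrm{KL}\le\mathbb E\log\sum_AM^{-|A|}Z_A\le\frac1\rho\log\sum_AM^{-\rho|A|}\,\mathbb EZ_A^\rho.$$
Corresponding coordinates of $\xi/\sqrt{v_\emptyset}$ and $(\xi-X\delta_A)/\sqrt{v_A}$ are standard normal with squared correlation $v_A/v_\emptyset$. Half the difference of their squares is distributed as $\sqrt{1-v_A/v_\emptyset}$ times a product of two independent standard normals. Thus
$$\mathbb EZ_A^\rho=\Big(\frac{v_\emptyset}{v_A}\Big)^{m\rho/2}\Big\{1-\rho^2\Big(1-\frac{v_A}{v_\emptyset}\Big)\Big\}^{-m/2}\le\Big(\frac{v_\emptyset}{v_A}\Big)^{m\rho(1+\rho)/2},$$
where we used $(1-x)^{\rho^2}\le1-\rho^2x$.

Take $\rho=(1-\gamma/t)/2$, so that $(\gamma/t)(1+\rho)\le1-\rho$. By (7),
$$\mathrm{KL}\le\rho^{-1}\log\sum_AM^{-\rho^2|A|}\le\rho^{-1}LM^{-\rho^2}=O(mp^{-c}).$$

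**Step 3: from entropy to Fisher information.** We have $\mathsf H(t)=\frac m2\log(2\pi ev_\emptyset)-\mathrm{KL}$ and $\mathsf H(1)\le\frac m2\log(2\pi ev)$. By (F2), $J$ is decreasing, so (F1) yields
$$J(1)\le\frac{m\log(v/v_\emptyset)+2\,\mathrm{KL}}{1-t}\le\frac m{v_\emptyset}+O(mp^{-c}).$$
Here $v_\emptyset=v-1+t\ge tv$ and $v=p^{o(1)}$. Hence $\limsup vJ(1)/m\le1/t$. The prior does not depend on $t$, so we may let $t\uparrow1$ and use (6). ∎

### A.3 The value of the minimax score

**Proposition A.2.** *The maximum in (5) is attained. Under Condition 3.1, for fixed $\gamma\in(1,2]$, it is at least*
$$(1-o(1))\,\frac{n_k}{(1+2\eta)V_q(\gamma T_k)}.$$

*Proof.* Write $m=n_k$ and $u=\gamma u_k$. Now let $L\ge1$ be the smallest integer with $\Lambda_u(L)>R_k$. By (4), $e^{Lu}\le e^uV_q(\gamma T_k)$ for large $p$. In particular $\kappa=L/m\to0$.

**Step 1: a property of every admissible contrast.** Let $x_1\ge x_2\ge\cdots$ be the squared entries of $\delta$, and let $P_i=\sum_{l>i}x_l$. We claim that
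$$1+P_i\le e^{(L-i)u}\quad\text{for some }i\in\{0,\dots,L\}.\tag{8}$$
If $q=0$, take $i=L$.

Suppose $q>0$ and (8) fails. Put $b_l=a_{L+1-l}^2$ for $l\le L$, and $b_l=0$ otherwise. Then $x_{L+1}>0$, and every tail sum of $(x_l-b_l)$ is nonnegative. Sum over the indices with $x_l>0$. Concavity gives
$$\sum_l\big(x_l^{q/2}-b_l^{q/2}\big)\ge\frac q2\sum_lx_l^{q/2-1}(x_l-b_l)\ge0.$$
The last step is summation by parts, since the weights $x_l^{q/2-1}$ are positive and nondecreasing. It follows that $R_k\ge\Lambda_u(L)$, a contradiction.

Let $S=S(\delta)$ index the $i$ largest entries, for the first $i$ satisfying (8), with ties broken by index.

**Step 2: every prior leaves enough information.** Give $\vartheta$ a finitely supported prior. Write $e=\epsilon+\sqrt{\sigma^2-1}\,\epsilon'$ with independent standard normal vectors, and set $r_t=r-\epsilon+\sqrt t\,\epsilon$ for $t\ge1$. Let $\mathsf H$ and $J$ refer to $r_t$ given $X$. By (F1) and (F2),
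$$\mathsf H(t)-\mathsf H(1)\le\frac m2\log\{1+tJ(1)/m\}.\tag{9}$$

Next condition on a value of $S$, with $|S|=i$. By (8),
$$\|(\delta+\Delta)_{S^c}\|_2^2+\sigma^2\le(\sqrt{P_i}+\eta)^2+1+2\eta^2\le v_i:=(1+2\eta)e^{(L-i)u}.$$
Let $\Pi$ project onto the orthogonal complement of the columns in $S$. Then $\mathbb E[\|\Pi r_t\|_2^2\mid S]\le(m-i)(v_i+t-1)$. By (F4) and (F1), the entropy of $r_t$ given $X$ and this value of $S$ increases between $1$ and $t$ by at least
$$\frac{m-i}2\log\frac{v_i+t-1}{v_i}\ge\frac{m-L}2\log\frac t{v_i}.$$

Conditioning on $S$ lowers an entropy by an amount between zero and the Shannon entropy $H(S)$. Since $\log\binom pi\le i\log(p/m)+L\log(em/L)$ for $i\le L$, and $\gamma(1-\kappa)\ge1$ for large $p$,
$$H(S)\le\log(L+1)+\mathbb E\log\binom p{|S|}\le\frac{m-L}2\,u\,\mathbb E|S|+o(m).$$
The product $v_ie^{iu}$ does not depend on $i$. Therefore, uniformly over priors,
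$$\mathsf H(t)-\mathsf H(1)\ge\frac{m-L}2\log\frac tW,\qquad W=(1+o(1))(1+2\eta)e^{Lu}.$$
Compare this with (9) at $t=W/\kappa$. We get $1+WJ(1)/(\kappa m)\ge\kappa^{\kappa-1}$, that is,
$$J(1)\ge(\kappa^\kappa-\kappa)\,m/W=(1-o(1))\,m/W.\tag{10}$$

**Step 3: one score for all contrasts.** For fixed $\vartheta$, we have $\mathbb E[\epsilon\mid X,e]=e/\sigma^2$. So the payoff in (5) equals $m-\mathbb E_\vartheta\|\psi-\epsilon\|_2^2$. By (F3), the posterior mean of $\epsilon$ has average payoff $J(1)$. Projecting it onto the ball of radius $2\sqrt m$ loses at most
$$4\,\mathbb E\big[\|\epsilon\|_2^2\,1\{\|\epsilon\|_2>2\sqrt m\}\big]\le Cme^{-cm}=o(m/W).$$

The measurable maps into this ball form a convex, weak-* compact subset of $L^\infty$. The payoff is concave in $\psi$. It is also weak-* upper semicontinuous. Indeed, its linear part is continuous because $(X,r)$ has a density, and $\mathbb E\|\psi\|_2^2$ is a supremum of continuous affine functions.

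Fan's (1953) theorem states that max and inf can be exchanged for a payoff that is concave and upper semicontinuous on a compact convex set, and convex in its other argument. Apply it with the finitely supported priors as the other argument, and use (10). ∎

### A.4 Proof of Theorem 3.1

Put $\gamma=1+\eta$.

**Step 1: the initial estimator.** When $s\log p\ll n'$, the Lasso has squared error $O(s\log p/n')$ with probability tending to one, uniformly over $s$-sparse $\beta$. This follows from Bickel et al. (2009) and the restricted eigenvalue bound of Raskutti et al. (2010).

Given $\check\beta$ with $\|\check\beta-\beta\|_2\le1$, the quantity thresholded in Step 1 of the algorithm is an average of independent variables with mean $\beta_j$ and bounded centered sub-exponential norm. By Bernstein's inequality, all these averages are within $\lambda_0/2$ of their means with probability tending to one. On that event, $\Delta=\beta-\hat\beta^{\rm init}$ satisfies
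$$\|\Delta\|_\infty\le\lambda_0,\qquad\|\Delta\|_2^2\le s\lambda_0^2=o(1).$$
We condition on such an initial estimator. Note that $\lambda_0\le\lambda_k$ and $\max_k\lambda_k\to0$.

**Step 2: one coordinate.** Define
$$\ell_j=N_\gamma^{-1}\sum_kn_k\big(|\delta_j^{(k)}|\wedge\lambda_k\big).$$
Call $j$ *regular* if $\ell_j\le\eta\lambda_0/9$, and fix such a $j$. Put
$$\theta_k=\Delta_j+\delta_j^{(k)},\qquad e_k=\theta_kX_j^{(k)}+\eta g^{(k)}+\epsilon^{(k)},\qquad\sigma_k^2=1+\eta^2+\theta_k^2,$$
$$\omega_k=\langle e_k,\psi_{kj}\rangle/\sigma_k^2,\qquad\Omega=\sum_k\omega_k.$$
Then $r^{(k)}=X_{-j}^{(k)}(\delta^{(k)}+\Delta)_{-j}+e_k$.

If $|\delta_j^{(k)}|\le\lambda_k$, Proposition A.2 bounds the mean of $2\omega_k-\|\psi_{kj}\|_2^2$ from below. For any other study this mean is at least $-8n_k$. Those other studies have total size at most $\ell_jN_\gamma/\lambda_0\le\eta N_\gamma/9$. At most $\eta n_0+n_1$ target observations are missing from the blocks. Hence
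$$\mathbb E(2\Omega-Q_j)\ge(1-4\eta-o(1))N_\gamma.$$

The summands are independent with sub-Gaussian norms $O(n_k)$, and Condition 3.1 gives $\sqrt{\bar nN\log p}\ll N_\gamma$. So $2\Omega-Q_j\ge(1-5\eta)N_\gamma$ with probability $1-O(p^{-2})$. Since $\Omega^2\ge Q_j(2\Omega-Q_j)$, this implies
$$\Omega\ge(1-5\eta)N_\gamma/2,\qquad\Omega^2/Q_j\ge(1-5\eta)N_\gamma.\tag{11}$$

Let $\mathcal F$ be generated by all $X_{-j}^{(k)}$ and $e_k$. The scores $\psi_{kj}$ are $\mathcal F$-measurable. Gaussian conditioning gives
$$A_{kj}=\theta_k\omega_k+\zeta_k,\qquad D_j=\Omega+\zeta.$$
Given $\mathcal F$, the variables $\zeta_k$, $\zeta$ and $U=\sum_k\zeta_k-\Delta_j\zeta$ are centered normal. Their variances are at most $4n_k$, $Q_j/\eta^2$ and $(1+\Delta_j^2/\eta^2)Q_j$, respectively.

Since $N_\gamma\gg\log p$, (11) shows that with probability $1-O(p^{-2})$,
$$D_j\ge N_\gamma/4,\qquad(1+\Delta_j^2/\eta^2)\,Q_j/D_j^2\le1/N_\circ.\tag{12}$$

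For large $C_0$, a union bound over at most $p^{1/c_0}$ studies gives $|\omega_k|\le4n_k$ and $|\zeta_k|\le n_k\lambda_k$ for all $k$, with probability $1-O(p^{-2})$. Then $\Delta_j\omega_k+\zeta_k$ lies in the clipping interval, so
$$\big|\mathrm{clip}(A_{kj},5n_k\lambda_k)-\Delta_j\omega_k-\zeta_k\big|\le10n_k\big(|\delta_j^{(k)}|\wedge\lambda_k\big).$$
Thus $|\tilde\beta_j-\beta_j-U/D_j|\le40\ell_j$. Let $G_j\sim N(0,1)$ be $U$ divided by its conditional standard deviation. With probability $1-O(1/p)$, all regular $j$ satisfy
$$|\tilde\beta_j-\beta_j|\le|G_j|/\sqrt{N_\circ}+40\ell_j.$$

**Step 3: summing the errors.** Put $t=\sqrt{2\log(p/s)}$. The final projection is onto an interval that contains $\beta_j$. So it cannot increase the error, and it limits the error to $2\lambda_0$. For irregular $j$, this is at most $C(\ell_j\wedge\lambda_0)$. For regular $j$,
$$|\hat\beta_j-\beta_j|\le40\ell_j+N_\circ^{-1/2}\times\begin{cases}t+|G_j|,&\beta_j\ne0,\\(|G_j|-t)_+,&\beta_j=0.\end{cases}$$
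We have $\mathbb E\sum_{\beta_j\ne0}G_j^2\le s$ and $\mathbb E\sum_j(|G_j|-t)_+^2\le pe^{-t^2/2}=s$. Both sums are therefore $o_P(st^2)$, and
$$\|\hat\beta-\beta\|_2\le(1+o_P(1))\sqrt{st^2/N_\circ}+C\Big(\lambda_0\sum_j\ell_j\Big)^{1/2}.$$
Finally, $|x|\wedge\lambda\le|x|^q\lambda^{1-q}$ gives $\lambda_0\sum_j\ell_j\le C\Gamma/N_\gamma$. Square the bound using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$, and take $\eta$ small in terms of $\varepsilon$. ∎

### A.5 Proof of Theorem 3.2

Draw the contrasts independently from the priors of Proposition A.1, with $\gamma=1-\varepsilon$. Let $P_\beta$ be the resulting law of the data. Put $\mathcal I=n_0+\sum_{k\ge1}J_k$, so that
$$N/\bar V\le\mathcal I\le(1+o(1))N_{1-\varepsilon}.\tag{13}$$

**Lemma A.1.** *Let $j\notin\mathcal J$, and let $\beta'$ be obtained from $\beta$ by subtracting $b>0$ from $\beta_j$, where $b^2\mathcal I=O(\log p)$. Under $P_\beta$, uniformly in $\beta$ and $j$,*
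$$\log\frac{dP_{\beta'}}{dP_\beta}\ge b\sqrt{\mathcal I}\,G-(1+o_P(1))\frac{b^2\mathcal I}2,$$
*where $G$ converges in law to $N(0,1)$.*

*Proof.* Regard each target observation as a study of size one, with zero contrast and $J_k=1$. In one study, write $z=X_j$ and $\xi=X\delta+\epsilon$. Let $\mathbb E'$ denote expectation given $(X,\xi)$. Put $\bar\epsilon=\mathbb E'\epsilon$ and $Y=\langle\bar\epsilon-\epsilon,z\rangle$. Since $j\notin\mathcal J$, the vector $z$ is independent of $(\epsilon,\bar\epsilon)$. The log likelihood ratio of the study is
$$\log\mathbb E'e^{-b\langle\epsilon,z\rangle-b^2\|z\|_2^2/2}=-b\langle\bar\epsilon,z\rangle-\frac{b^2}2\|z\|_2^2+\log\mathbb E'e^{bY}.$$

As $\mathbb E'Y=0$, we have $\mathbb E'e^{bY}\ge1+(b^2\mathbb E'Y^2/2-b^3\mathbb E'|Y|^3/6)_+$. The bound $\log(1+x)\ge x-x^{3/2}$ for $x\ge0$ then gives
$$\log\mathbb E'e^{bY}\ge\frac{b^2}2\mathbb E'Y^2-b^3\mathbb E'|Y|^3.$$
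By (F3), both $\|z\|_2^2-\mathbb E'Y^2$ and $\|\bar\epsilon\|_2^2$ have mean $J_k$. Their variances are $O(n_k^2)$, and $\mathbb E|Y|^3=O(n_k^{3/2})$.

Sum over the studies, and set $G=-\mathcal I^{-1/2}\sum_k\langle\bar\epsilon_k,z_k\rangle$. The total is at least
$$b\sqrt{\mathcal I}\,G-b^2\mathcal I/2-O_P\big(b^2\sqrt{\bar nN}+b^3N\sqrt{\bar n}\big).$$
By (13), the remainder divided by $b^2\mathcal I$ is $O_P\big(\sqrt{\bar V^3\bar n\log p/N}\big)=o_P(1)$. Given the $\bar\epsilon_k$, the variable $G$ is centered normal with variance $\sum_k\|\bar\epsilon_k\|_2^2/\mathcal I=1+o_P(1)$. ∎

To prove the theorem, take $s$ disjoint blocks of size $M=\lfloor p/(2s)\rfloor$ outside $\mathcal J$. Fix a small $\tau>0$. In each block, give $\beta$ one entry $b$ at an independent uniform position, where
$$b^2=2(1-\tau)\log(p/s)/\mathcal I.$$

Consider one block and fix $\beta$ on the others. Let $P_j$ be the law of the data when the position is $j$, and let $P_0$ be the law when the block is zero. By Lemma A.1,
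$$P_j\big(dP_j/dP_0>(p/s)^{1-\tau/2}\big)\to0.$$

Given an estimator, let $E_j$ be the event that $\hat\beta_j>\tau b$ and the block of $\hat\beta$ has length at most $2b$. At most $4/\tau^2$ of these events can occur together. Hence
$$\frac1M\sum_jP_j(E_j)\le o(1)+\frac{4(p/s)^{1-\tau/2}}{\tau^2M}\to0.$$

If the position is $j$ and $E_j$ fails, the error on the block is at least $(1-\tau)b$. By Markov's inequality, this happens on all but $o_P(s)$ blocks. Thus, uniformly over estimators,
$$\|\hat\beta-\beta\|_2^2\ge(1-o_P(1))(1-\tau)^3\,2s\log(p/s)/\mathcal I.$$
Use (13) and take $\tau$ small. ∎

### A.6 Proof of Theorem 3.3

Set
$$D=\lceil(2/c_0)\log_2p\rceil,\qquad a^2=\frac D{128m},\qquad b=\frac1{4\sqrt{n_0}},\qquad H=R(2a)^{-q}.$$
For large $p$ we have $b\le a/2$, and by assumption $H\gg\log p$.

**Step 1: matching moments.** A polynomial $f$ of degree at most $D$ satisfies Bernstein's inequality $|f'(x)|\le D(a^2-x^2)^{-1/2}\sup_{[-a,a]}|f|$. Hence
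$$|f(b)-f(-b)|\le(4Db/a)\sup_{[-a,a]}|f|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_+-\mu_-$ on $[-a,a]$, of total variation at most $4Db/a$, that represents $f\mapsto f(b)-f(-b)$ on these polynomials. Taking $f=1$ shows that $\mu_+$ and $\mu_-$ have a common mass $\pi_0\le2Db/a$.

Let $\nu_\pm$ be the sum of $\mu_\mp$ and a unit mass at $\pm b$, divided by $1+\pi_0$. These two probability measures have the same first $D$ moments.

**Step 2: the prior.** Let $d=\min\{s,\lfloor Ha/(4Db)\rfloor\}$, which is at least one. Independently for $j\le d$, draw $\beta_j=\pm b$ with equal probabilities. Given the sign, draw the coefficients $\beta_j+\delta_j^{(k)}$ from $\nu_\pm$, independently over $k\ge1$. All other coordinates are zero.

The number of nonzero entries of $\delta^{(k)}$ is a sum of independent indicators with mean at most $d\pi_0\le H/2$. It exceeds $H$ with probability at most $e^{-H/6}$. Each entry is at most $2a$ in absolute value. So the parameter lies in $\Theta$ with probability at least $1-Ke^{-H/6}\to1$.

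**Step 3: the signs are hard to recover.** Fix $j\le d$, and reveal the other coordinates of all regression vectors. In either model, Pinsker's inequality shows that the two laws of the target data are within total variation $b\sqrt{n_0}=1/4$.

In an auxiliary study, let $x=X_j^{(k)}$, and let $L_y(w)$ be the likelihood of the responses when the $j$-th coefficient is $w$. Since $m\gg\log^2p$, with probability tending to one every auxiliary study has $\|x\|_2^2\le4m$ and $4a\|x\|_\infty\le1$.

The density of one response is analytic in the linear predictor $z$ on $|\mathrm{Im}\,z|\le1$. In the linear model its $L^1$-norm is $e^{(\mathrm{Im}\,z)^2/2}$. In the logistic model the norm is
$$\frac{1+|e^z|}{|1+e^z|}\le\frac1{\cos(\mathrm{Im}\,z/2)}.$$
Both are at most $e^{(\mathrm{Im}\,z)^2}$. So for complex $|w|\le4a$,
$$\int|L_y(w)|\,dy\le e^{64a^2m}=e^{D/2}.$$

By Cauchy's formula, the $i$-th Taylor coefficient of $L_y$ has $L^1$-norm at most $(4a)^{-i}e^{D/2}$. The terms of degree at most $D$ cancel between the mixtures over $\nu_+$ and $\nu_-$. Their total variation distance is therefore at most $\sum_{i>D}4^{-i}e^{D/2}\le2^{-D}$.

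For all the data, the distance is at most $1/4+K2^{-D}+o(1)=1/4+o(1)$. Any estimator thus misses each sign with probability at least $3/8-o(1)$. Since it misses at most $d$ signs, it misses at least $d/8$ with probability at least $2/7-o(1)$. Each miss costs at least $b^2$, and
$$db^2\asymp\min\Big\{\frac s{n_0},\frac{Hab}D\Big\}\asymp\min\Big\{\frac s{n_0},\frac B{(\log p)^{3/2}}\Big\}.\qquad∎$$

### A.7 Proof of Theorem 4.1

(i) Condition on the initial estimator, and use the notation of Section A.4. Here $\theta_k=\Delta_j$. The Gaussian vector $X_j^{(k)}-\Delta_jg^{(k)}/\eta$ is uncorrelated with $e_k$, and hence independent of $\mathcal F$. Given $\mathcal F$,
$$\sum_kA_{kj}-\Delta_jD_j\sim N\big(0,(1+\Delta_j^2/\eta^2)Q_j\big).$$
This proves coverage.

(ii) The coordinate $j$ is regular because $\ell_j=0$. Let $\hat d=\sum_kA_{kj}/D_j$. By (i) and (12), $\hat d=\Delta_j+O_P(N_\circ^{-1/2})=o_P(1)$. On the event (12), each $d$ in the definition of $\mathcal C_j$ satisfies
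$$|d-\hat d|\le z_{\alpha/2}N_\circ^{-1/2}(1+|d|/\eta).$$
All such $d$ are therefore uniformly $o_P(1)$, and the diameter is at most $(2+o_P(1))z_{\alpha/2}/\sqrt{N_\circ}$. Take $\eta$ small.

(iii) Use the priors of Section A.5 with $j\notin\mathcal J$. Put $c=(2-\varepsilon/2)z_{\alpha/2}$ and $b=c/\sqrt{\mathcal I}$. Let $\beta$ have the single nonzero entry $\beta_j=b$. By (13), $b$ eventually exceeds the stated diameter. A confidence set with the stated properties would then give a test of $P_0$ against $P_\beta$ whose error probabilities sum to at most $2\alpha+o(1)$.

By Lemma A.1, every test has error sum at least
$$\mathbb E_{P_\beta}\min\{1,dP_0/dP_\beta\}\ge\mathbb E\min\{1,e^{cZ-c^2/2}\}-o(1)=2\,\mathbb P(Z>c/2)-o(1),$$
where $Z\sim N(0,1)$. Since $c/2<z_{\alpha/2}$, this is a contradiction. ∎
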